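# Strictly Positive Scalarization in Banach Spaces (Generic validity and polyhedrality)

Claude

*Autonomous unpublished manuscript*

Theorem 1 of Hurwicz's note /7/ concerns concave programs with a compact feasible set and with values in a separable ordered Banach space. It asserts that every efficient value maximizes a strictly positive functional. The note warns that its statements are provisional, and this one is too strong: the point (1,0) of the unit disc refutes it. The usual repair is that the conclusion holds on a dense set of efficient values. I ask here when it holds *generically*, that is, outside a meager set of efficient values.

For normal cones the answer singles out a known class of spaces. An infinite-dimensional separable Banach space carries a non-zero closed normal cone for which the theorem is always generically valid if and only if the space is isomorphic to a polyhedral one. In every other such space, Hilbert space included, each such cone admits a program in which the theorem is generically false.

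I also give two conditions on an individual cone. They are always necessary for generic validity. They are sufficient under a chain condition, which holds whenever all closed faces are exposed. I have not determined whether the chain condition can be removed; the result on spaces does not assume it.

## 1. Terminology and notation

Throughout, $Y$ is a real separable Banach space and $P\ne\{0\}$ is a closed pointed convex cone in it (the $Y^+$ of /7/). We write $y'\geqq y$ for $y'-y\in P$. The cone is *normal* if $0\leqq y\leqq y'$ implies $\|y\|\le c\|y'\|$ for a fixed $c$.

Functionals are linear and continuous. Those non-negative on $P$ form the cone $P^*$, and those positive on $P\setminus\{0\}$ are *strictly positive*. A linear subspace $L$, not necessarily closed, is *free* if $L\cap P=\{0\}$.

A *face* of a convex cone is a convex subcone $Q$ which contains two elements of the cone whenever it contains their sum. A face is the intersection of the cone with its own linear span $[Q]$, and it contains every linear subspace of the cone. The faces $P\cap\ker w$, $w\in P^*$, are *exposed*. We call $Q$ *relatively solid* if it is closed and has an interior point relative to $[Q]$. In that case $Q$ contains a ball of the closure of $[Q]$, so $[Q]$ is closed.

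The letter $K$ always denotes a non-empty norm-compact convex set. Its *efficient set* is
$$E(K)=\{y\in K: K\cap(y+P)=\{y\}\}.$$
The points at which some strictly positive functional attains its maximum over $K$ form a subset $\operatorname{Pos}(K)$ of $E(K)$. The property under study is:

**(G)** For every $K$, the set $E(K)\setminus\operatorname{Pos}(K)$ is meager in $E(K)$.

A Banach space is *polyhedral* if the unit ball of each finite-dimensional subspace is a polytope. We use two theorems of Fonf /5/. First, a separable Banach space is isomorphic to a polyhedral space if and only if it has an equivalent norm with a *countable boundary*: $\|y\|=\max_n f_n(y)$ for a sequence of functionals, the maximum being attained for every $y$. Second, every infinite-dimensional closed subspace of such a space contains a copy of $c_0$.

## 2. Generic reduction to scalar problems

**2.1 Theorem 1.** *Let $Y$ be an infinite-dimensional separable Banach space.*

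*(a) If $Y$ is isomorphic to a polyhedral space, it contains a closed normal cone with interior which has property (G).*

*(b) If it is not, then for every non-zero closed normal cone in $Y$ there is a $K$ such that $\operatorname{Pos}(K)$ is meager in $E(K)$.*

Case (a) includes $c_0$. Case (b) includes $\ell^1$, $L^1[0,1]$, $C[0,1]$ and all reflexive $Y$.

**2.2** The formulation by sets is equivalent to that of /7/. Let $f$ be concave and continuous on the compact convex feasible set $X^c$, and put $K=\overline{\operatorname{conv}}\,f(X^c)$. Then $K$ lies in the closed convex set $f(X^c)-P$, so $E(K)$ is the set of efficient values. Conversely, every $K$ arises by taking $X=X^+=Y$, $f$ the identity, and $g=-\operatorname{dist}(\cdot,K)$.

Arrow, Barankin and Blackwell /1/ proved that $\operatorname{Pos}(K)$ is dense in $E(K)$ for the orthant of $\mathbb R^n$. Density holds in our whole setting; see Fu /6/ and Theorem 2.1 of /4/. It is the strongest general statement I know in the literature. Daniilidis, De Bernardi and Miglierina /4/ showed that norm density can fail if the set is only weakly compact. Our sets are norm compact, so $\operatorname{Pos}(K)$ is dense in every example below.

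**2.3** Theorem 1 will follow from a criterion for individual cones. It involves three conditions.

**(S)** Every free subspace is annihilated by a strictly positive functional.

**(R)** For every non-zero relatively solid face $Q$ of $P$, the dual cone of $Q$ in $[Q]^*$ has at most countably many extreme rays that are not strictly positive on $Q$.

**(C)** There is no infinite decreasing sequence of closed faces of $P$, each of codimension one in its predecessor, which are all annihilated by exactly the same members of $P^*$.

Condition (S) is Stiemke's alternative, required also of non-closed subspaces. Condition (C) holds if every closed face is exposed.

**Theorem 2.** *If (S) or (R) fails, there is a $K$ such that $\operatorname{Pos}(K)$ is meager in $E(K)$.*

**Theorem 3.** *If (S), (R) and (C) hold, then so does (G).*

Thus, among cones satisfying (C), property (G) is equivalent to (S) and (R) together.

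**2.4** In infinite dimension, "meager" in (G) can never be improved to "nowhere dense".

**Theorem 4.** *If $Y$ is infinite-dimensional, then for every $P\neq\{0\}$ there is a $K$ such that $E(K)\setminus\operatorname{Pos}(K)$ is dense in $E(K)$.*

Sec. 3 collects preliminaries. Theorems 2 and 4 are proved in sec. 4, Theorem 3 in sec. 5, and Theorem 1 in sec. 6.

## 3. Preliminaries: free subspaces versus interior points

**3.1 Lemma 1.** *Let $N$ be a weak\* closed convex subcone of $P^*$. Some $w\in N$ vanishes only at those points of $P$ at which all of $N$ vanishes.*

*Proof.* The set $\{v\in N:\|v\|\le1\}$ is weak\* compact and metrizable. Take a dense sequence $(w_n)$ in it and put $w=\sum2^{-n}w_n$. ∎

This standard argument gives strictly positive functionals when $N=P^*$. With $N=P^*\cap L^\perp$, it shows together with the bipolar theorem that (S) is equivalent to

**(S′)** $\ \overline{L-P}\cap P=\{0\}$ for every free subspace $L$.

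**3.2** We need five elementary facts.

(i) Every $z\in K$ is dominated by a point of $E(K)$. To find one, maximize a strictly positive functional on $K\cap(z+P)$.

(ii) If $y\in E(K)$, $y_n\in K$ and $\operatorname{dist}(y_n-y,P)\to0$, then $y_n\to y$, because every cluster point dominates $y$.

(iii) $E(K)$ is a $G_\delta$ subset of $K$, hence a Polish space. Indeed, the points dominated by a point of $K$ at distance at least $1/n$ form a compact set.

(iv) If $W$ is a weak\* compact set of functionals, the points at which some member of $W$ attains its maximum over $K$ form a closed set.

(v) If $L$ is free and finite-dimensional, there is $\delta>0$ with $\operatorname{dist}(l,P)\ge\delta\|l\|$ for $l\in L$. Consequently $L+Q$ and $L-Q$ are closed for every closed subcone $Q$ of $P$.

**3.3 Lemma 2.** *Assume (S). Let $H$ be a closed subspace with $Q=P\cap H\ne\{0\}$. Then $Q$ is relatively solid, and $[Q]$ has finite codimension in $H$.*

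*Proof.* We claim that $L+Q$ has an interior point in $H$ for some finite-dimensional free $L\subset H$. Suppose not, and fix $d\in Q\setminus\{0\}$. Start from $L_0=\{0\}$. By (v), the set $(L_{k-1}+Q)\cup(L_{k-1}-Q)$ is nowhere dense in $H$. Choose $x_k\in H$ outside it with $\|x_k-d\|<1/k$. Then $L_k=L_{k-1}+\mathbb Rx_k$ is free. The union of the $L_k$ is free and has $d$ in its closure, contrary to (S′).

Take $L$ as claimed. Then $H=L+[Q]$. After translation by an element of $L$, some $q\in Q$ is interior to $L+Q$. For small $z\in[Q]$ write $q+z=l+q'$ with $l\in L$ and $q'\in Q$. By (v), $l$ stays in a bounded subset of $L\cap[Q]$.

Each vector of a basis of $L\cap[Q]$ is a difference of elements of $Q$. Hence a single $q_0\in Q$ satisfies $q_0+l\in Q$ for all these $l$. Thus $q+q_0+z\in Q$ for all small $z\in[Q]$. ∎

## 4. Counterexamples: a cube, a tree and an ellipsoid

**4.0** The first construction rests on the familiar scarcity of support points of a Hilbert cube (cf. Phelps /9/). The second resembles the realization of trees dual to laminations in Minkowski space (cf. Mess /8/). No result of either paper is used.

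**4.1 Proof of Theorem 2 when (S) fails.** There are a free subspace $L$, a point $d\in P\setminus\{0\}$ and points $x_k\in L$ with $\operatorname{dist}(x_k-d,P)\to0$. The span of the $x_k$ is infinite-dimensional. Otherwise (v) would give an $l\in L$ with $l\geqq d$.

Let $\delta_k$ be the constant of (v) for the span of $x_1,\dots,x_k$. Choose $\varepsilon_j>0$ with $\sum_{j>k}\varepsilon_j\|x_j\|\le\delta_k/k$ for all $k\ge1$, and put
$$K=\Big\{\sum_j t_j\varepsilon_jx_j:\ |t_j|\le1\Big\}.$$
If $x\in(K-K)\cap P$, the partial sums $s_k$ of its series satisfy
$$\delta_k\|s_k\|\le\|s_k-x\|\le2\delta_k/k.$$
So $x=0$, and therefore $E(K)=K$.

A strictly positive $w$ has $w(x_j)>0$ for all large $j$. Its maximizers therefore have $t_j=1$ for all large $j$. Thus $\operatorname{Pos}(K)$ is covered by countably many finite-dimensional compact sets, each nowhere dense in the infinite-dimensional convex set $K$. ∎

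**4.2 Proof of Theorem 2 when (R) fails.** Let $Q$ violate (R). We build $K$ in $[Q]$. There $P$ and $Q$ define the same order, and strictly positive functionals restrict to strictly positive ones. So we may assume that $Y=[Q]$ and $P=Q$.

Fix an interior point $e$ of $P$. The set $B=\{w\in P^*:w(e)=1\}$ is convex, weak\* compact and metrizable; fix a metric on it. Its extreme points form a $G_\delta$ set. Its members that are not strictly positive form an analytic set, namely the projection of
$$\{(w,d)\in B\times(P\setminus\{0\}):w(d)=0\}.$$
The intersection of these two sets is analytic and uncountable, so it contains a Cantor set $\Gamma$.

*Small caps.* Let $\xi\in\Gamma$, and let $O$ be an open neighborhood of $\xi$ in $B$. By Milman's converse to the Krein–Milman theorem, $\xi\notin\overline{\operatorname{conv}}(B\setminus O)$. Separating and subtracting a multiple of $e$, we find $a\in Y$ with
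$$\xi(a)>0,\qquad w(a)<0\quad(w\in B\setminus O).$$
These conditions define an open set of vectors $a$. The vectors that are constant on a given non-empty open subset of $\Gamma$ form a proper closed subspace. By Baire's theorem we may take $a$ to be constant on no such subset. Then $R=\{w(a):w\in\Gamma\}$ has no isolated points and contains a positive number.

Let $M>\max R$. For the dyadic rationals $q\in(0,1)$, choose disjoint compact intervals $J_q\subset(0,M)$, ordered like their indices, whose interiors meet $R$. This is done inductively: an open interval meeting $R$ contains three points of $R$, and we put the next $J_q$ around the middle one, avoiding the other two. Define
$$\varphi(t)=\sup\{q:\min J_q\le t\},\qquad\sup\emptyset=0.$$
This non-decreasing function equals $q$ on $J_q$, is $0$ for $t\le0$, and is $1$ for $t\ge M$. It is continuous because its range is dense in $[0,1]$.

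*The tree.* For each finite sequence $s$ of dyadic rationals in $(0,1)$ we choose such data $a_s,J_{s,q},\varphi_s$, and we put
$$B_s=\{w\in B:w(a_s)\ge0\}.$$
For the empty sequence use $O=B$. For the extension $sq$, take $\xi\in\Gamma$ with $\xi(a_s)$ interior to $J_{s,q}$. Use a neighborhood $O$ of $\xi$, of diameter at most $2^{-|s|}$, on which $w(a_s)\in J_{s,q}$.

The sets $B_{sq}$ are then disjoint subsets of $B_s$, and each meets $\Gamma$. Along an infinite sequence the caps shrink to a single point of $\Gamma$. We call such a point an *end*.

*The set $K$.* Put
$$\gamma_s(t)=c_s\int_{-\infty}^t(a_s-re)\,d\varphi_s(r).$$
Choose the $c_s>0$ so small that
$$\|\gamma_s(t)-\gamma_s(t')\|\le m_s|\varphi_s(t)-\varphi_s(t')|,\qquad\sum_sm_s<\infty.$$
Then $\tau(w)=\sum_s\gamma_s(w(a_s))$ is continuous from $B$ into $Y$. Let $K=\overline{\operatorname{conv}}\,\tau(B)$. For $v,w\in B$,
$$v(\tau(v)-\tau(w))=\sum_sc_s\int_{w(a_s)}^{v(a_s)}(v(a_s)-r)\,d\varphi_s(r).\tag{1}$$
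Every term is non-negative. The sum vanishes only if $\varphi_s(v(a_s))=\varphi_s(w(a_s))$ for all $s$, and in that case $\tau(v)=\tau(w)$.

So $\tau(v)$ is the unique maximizer of $v$ on $\tau(B)$, and by Milman's theorem also on $K$. In particular it is efficient. Conversely, since $P$ has interior, every efficient point maximizes some $v\in B$. Hence $E(K)=\tau(B)$.

*The images of the ends are dense in $E(K)$.* Suppose $w$ is not an end. Let $s$ be the longest sequence with $w\in B_s$, or the empty sequence if there is none. Choose distinct dyadic rationals $q_k\to\varphi_s(w(a_s))$ and ends $w_k\in B_{sq_k}$.

The terms of $\tau$ indexed by proper initial segments of $s$, or by sequences incomparable with $s$, agree at $w$ and $w_k$. Those indexed by proper extensions of $s$ vanish at $w$. They vanish at $w_k$ too, unless the index begins with $sq_k$. Therefore
$$\|\tau(w_k)-\tau(w)\|\le m_s|q_k-\varphi_s(w(a_s))|+\sum_{s'\text{ begins with }sq_k}m_{s'}\longrightarrow0.$$

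*Conclusion.* Let $w$ be an end and $v\ne w$. Some $s$ along the sequence defining $w$ has $v\notin B_s$. Then $\varphi_s(v(a_s))=0<\varphi_s(w(a_s))$, and (1) gives $\tau(v)\ne\tau(w)$.

The complement of the set of ends is the union of the compact sets
$$D_n=\{v\in B:v(a_s)\le0\text{ whenever }|s|=n\}.$$
Each $\tau(D_n)$ is compact and misses the images of the ends, so it is nowhere dense in $E(K)$. No end is strictly positive, so $\operatorname{Pos}(K)\subset\bigcup_n\tau(D_n)$. ∎

**4.3 Proof of Theorem 4.** If (S) fails, use 4.1. Otherwise Lemma 2 lets us replace $Y$ by the infinite-dimensional space $[P]$, in which $P$ has an interior point $e$. Define $B$ as in 4.2.

The members of $B$ that are not strictly positive are dense in $B$. To see this, take $w\in B$, a finite-dimensional subspace $M\ni e$, and $x\notin M$. Let $v$ maximize $v(x)$ among the members of $B$ that agree with $w$ on $M$. If $v$ were strictly positive, we could raise its value at $x$ slightly and keep it non-negative on $P\cap(M+\mathbb Rx)$. By Krein's theorem, a non-negative functional on a subspace containing an interior point of $P$ has a non-negative extension. This would contradict the choice of $v$.

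Let $T:\ell^2\to Y$ be a compact operator with dense range, and let $K$ be the image of the closed unit ball. Each $v\in B$ has the unique maximizer $\tau(v)=TT^*v/\|T^*v\|$ on $K$. As before, $E(K)=\tau(B)$. The map $\tau$ is continuous because $T$ is compact. It is injective, by the case of equality in the Schwarz inequality and the injectivity of $T^*$. It therefore carries the dense set just found into $E(K)\setminus\operatorname{Pos}(K)$. ∎

## 5. Generic scalarization: descent through faces

**5.0** We pass repeatedly from $K$ to a section of finite codimension, recording a supporting functional at each step. Successive maximization is used in finite dimension by Che, Kim, Kojima and Ryan /2/. Here a non-meager set must survive every step, and dimension does not stop the process. We shall show that an infinite descent contradicts (S) or (C).

The first half of the next proof borrows the idea of Choquet's comparison of contingents and paratingents /3/. The second half is a penalization argument of the kind used for metric regularity.

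**5.1** Let $H$ be a closed subspace, $Q=P\cap H$, $K\subset H$, $E=E(K)$ and $\rho=\operatorname{dist}(\cdot,Q)$. Let $Q^*$ be the dual cone of $Q$ in $H^*$.

Let $V\ne\{0\}$ be a finite-dimensional subspace of $H^*$ with a Euclidean norm $|\cdot|$. Define $\pi:H\to V$ by $\langle v,\pi x\rangle=v(x)$ for $v\in V$. A closed ball $W\subset V$ of radius $\delta>0$ is *admissible* if the concentric ball of radius $9\delta$ lies in $Q^*$. Then
$$w(p)\ge8\delta|\pi p|\qquad(w\in W,\ p\in Q).\tag{2}$$

Let $K_W$ be the closed set of points at which some member of $W$ attains its maximum over $K$. If $y,z\in K_W$, $0\le\lambda\le1$, $p\in Q$ and $y+\lambda(z-y)+p\in K$, then
$$|\pi p|\le\tfrac14\lambda|\pi(z-y)|.\tag{3}$$
Indeed, if $w,w'\in W$ are maximized at $y,z$ respectively, then
$$8\delta|\pi p|\le w(p)\le\lambda w(y-z)\le\lambda(w-w')(y-z)\le2\delta\lambda|\pi(z-y)|.$$

**Lemma 3.** *Let $W$ be admissible, and let $U\subset K_W$ be a non-empty open subset of $E$. There are a non-empty open $U'\subset U$ and a constant $\kappa$ such that, for all $y_1,y_2\in U'$, some $y_3\in E$ satisfies*
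$$\pi y_3=\pi y_2,\qquad\rho(y_3-y_1)\le\kappa|\pi(y_1-y_2)|.$$

*Proof.* Cover $V\setminus\{0\}$ by open cones $\Omega_1,\dots,\Omega_m$, not containing $0$, in each of which any two vectors make an angle of at most $60^\circ$.

Put $U_0=U$ and proceed as follows. If some $y,z\in U_{j-1}$ have $\pi(z-y)\in\Omega_j$, set $z_j=z$. Then choose a neighborhood $U_j\subset U_{j-1}$ of $y$, open in $E$, such that $\pi(z_j-x)\in\Omega_j$ for all $x$ in the closure of $U_j$ in $K$. If there is no such pair, set $U_j=U_{j-1}$.

Let $\Theta\subset K_W$ be the closure of $U_m$ in $K$. By compactness there is $r>0$ with $|\pi(z_j-x)|\ge r$ for all $x\in\Theta$ and all $z_j$ that were defined. Since $\Omega_j$ is open, $z_j$ is defined whenever $\pi(x'-x)\in\Omega_j$ for some $x,x'\in\Theta$.

Take $\kappa>4\operatorname{diam}(K)/r$. Given $y_1,y_2\in U_m$, let $y_3$ minimize
$$\psi(y)=\rho(y-y_1)+\kappa|\pi(y-y_2)|$$
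on the compact set $\overline E$. Comparison with $y_1$ gives $\rho(y_3-y_1)\le\kappa|\pi(y_1-y_2)|$.

Fix $y_0\in U_m$. The set $\Theta$ is a neighborhood of $y_0$ in $\overline E$. By 3.2(ii), there is an open neighborhood $U'\subset U_m$ of $y_0$ such that $y_1,y_2\in U'$ forces $y_3\in\Theta$.

Suppose that $b=\pi(y_2-y_3)\ne0$. Choose $j$ with $b\in\Omega_j$. Then $z_j$ is defined, and $u=\pi(z_j-y_3)$ lies in $\Omega_j$. By 3.2(i) there are $p_\lambda\in Q$ with
$$y(\lambda)=y_3+\lambda(z_j-y_3)+p_\lambda\in E.$$
By (3) and the angle condition,
$$|\pi(y(\lambda)-y_2)|\le|\lambda u-b|+\tfrac14\lambda|u|\le|b|-\tfrac14\lambda r+O(\lambda^2).$$
Adding an element of $Q$ does not increase $\rho$, so
$$\rho(y(\lambda)-y_1)\le\rho(y_3-y_1)+\lambda\operatorname{diam}K.$$
Thus $\psi(y(\lambda))<\psi(y_3)$ for small $\lambda>0$, a contradiction. Hence $\pi y_3=\pi y_2$.

Finally, replace $y_3$ by an efficient point dominating it. This does not increase $\rho(y_3-y_1)$, and by (3) with $\lambda=0$ it leaves $\pi y_3$ unchanged. ∎

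**5.2** Call $(H,K,G)$ a *stage* if $H$ is a closed subspace, $P\cap H$ is a non-zero face of $P$, $K\subset H$, and $G$ is a non-meager subset of $E(K)$ disjoint from $\operatorname{Pos}(K)$.

Call the stage *degenerate* if every $v\in P^*$ which attains its maximum over $K$ at a point of $G$ vanishes on $H$.

**Lemma 4.** *Assume (S) and (R). For every stage $(H,K,G)$ there are a degenerate stage $(H',K',G')$ and a closed subspace $Z$, of codimension at most one in $H$, such that*
$$H'\subset Z\subset H,\qquad 0<\dim H/H'<\infty,\qquad P\cap Z=P\cap H'.$$
*Moreover:*

*(a) if $(H,K,G)$ is degenerate, every $v\in P^*$ that vanishes on $Z$ vanishes on $H$;*

*(b) if $Z=H'$, then $P\cap H$ spans $H$.*

*Proof.* Let $Q,Q^*,E,\rho$ be as in 5.1. By Lemma 2, $Q$ is relatively solid and $[Q]$ has finite codimension in $H$.

*Step 1: a countable family of faces.* For $d\in Q\setminus\{0\}$ let $F_d=\{w\in Q^*:w(d)=0\}$. By Lemma 1 there is $w\in F_d$ such that $F_d$ annihilates $Q\cap\ker w$. This cone contains $d$, so by Lemma 2 its span has finite codimension in $H$. Hence $F_d$ is finite-dimensional.

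Let $\mathcal F$ be the family of non-zero faces of $Q^*$ that lie in some $F_d$. Each $F\in\mathcal F$ contains $[Q]^\perp$, so it is determined by its restriction to $[Q]$. That restriction is a closed pointed finite-dimensional face of the dual cone in $[Q]^*$. It is determined by its span, which is spanned by finitely many of the rays counted in (R). Thus $\mathcal F$ is countable.

*Step 2: choice of a face.* For $y\in E$ let $N(y)\subset Q^*$ be the cone of functionals on $H$ that are non-positive on $A=K-Q-y$.

We have $N(y)\ne\{0\}$. Indeed, $A$ contains $-Q$, so the span of $A$ is closed and $A$ has an interior point relative to it. If this span is not $H$, a non-zero functional annihilates $A$. If it is $H$, then $A$ can be supported at $0$, which is a boundary point because $y$ is efficient.

Let $y\in G$, and suppose that some $w\in N(y)$ is strictly positive on $Q$. Its kernel in $H$ is free. By (S), a positive multiple of $w$ then extends to a strictly positive functional on $Y$, and $y\in\operatorname{Pos}(K)$. This is excluded. So by Lemma 1, $N(y)$ lies in some $F_d$. The smallest face $F$ containing $N(y)$ belongs to $\mathcal F$, and $N(y)$ meets its relative interior.

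For each $F\in\mathcal F$ take $V=[F]$, and cover the relative interior of $F$ by countably many admissible balls contained in it. Put
$$I_F=\{y\in E:N(y)\subset F\}.$$
This is a $G_\delta$ set by 3.2(iv), since $Q^*\setminus F$ is a countable union of weak\* compact sets.

The countably many sets $I_F\cap K_W$ cover $G$. Hence for some $F$ and $W$ the set $G\cap I_F\cap K_W$ is dense in a non-empty open subset $U$ of $E$. Then $U\subset K_W$. Let $U'$ be given by Lemma 3, and put $H'=\ker\pi$.

*Step 3: the subspace $Z$.* If $F$ is a linear subspace, put $w_0=0$. Otherwise let $w_0\in W$ be maximized over $K$ at some point of $G$. Put $Z=\ker w_0\subset H$.

In either case $w_0$ is relatively interior to $F$, so $Q\cap Z=Q\cap H'$. This is a face of $P$, and it is non-zero because $F$ lies in some $F_d$.

Assertion (a) is trivial if $F$ is a subspace. Otherwise $-w_0\notin Q^*$, for else $F$ would be the largest linear subspace of $Q^*$. So a $v\in P^*$ vanishing on $Z$ restricts on $H$ to a non-negative multiple of $w_0$. It is therefore maximized at a point of $G$, and degeneracy gives (a).

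If $Z=H'$, then $F$ is a ray. Since $F$ contains the subspace $[Q]^\perp$, we get $[Q]=H$. This proves (b).

*Step 4: choice of a section.* The map $\pi:U'\to\pi(U')$ is open. Indeed, if $y\in U'$ and $u_n\to\pi y$ in $\pi(U')$, Lemma 3 gives $y_n\in E$ with $\pi y_n=u_n$ and $\rho(y_n-y)\to0$. Then $y_n\to y$ by 3.2(ii).

We now argue as in the Kuratowski–Ulam theorem. Write $I_F\cap U'=\bigcap_iO_i$, with each $O_i$ open and dense in $U'$. Let $D$ run through a countable base of $U'$. Each set $\pi(D)\setminus\pi(D\cap O_i)$ is nowhere dense in $\pi(U')$, so its preimage is nowhere dense in $U'$. Choose $y^0\in U'$ outside all these preimages.

Every $O_i$ is then dense in the Polish space $\Phi=U'\cap(y^0+H')$. So $I_F\cap\Phi$ is residual in $\Phi$.

Every point of $K\cap(y^0+H')$ lies in $K_W$. By (3) with $\lambda=0$, the efficient set of this section is $E\cap(y^0+H')$, in which $\Phi$ is open. Put
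$$K'=(K-y^0)\cap H',\qquad G'=(I_F\cap\Phi)-y^0.$$
Then $G'$ is non-meager in $E(K')$.

*Step 5: degeneracy.* Let $v\in P^*$ be maximized over the section at $y\in I_F\cap\Phi$, and let $x\in H'$. Since $N(y)\subset F$ annihilates $x$, the bipolar theorem puts $x$ in the closed cone generated by $K-Q-y$. By convexity and 3.2(i) there are, as $t\downarrow0$, points
$$y_t=y+tx+p_t+o(t)\in E,\qquad p_t\in Q.$$
By 3.2(ii), $y_t\in U'$ for small $t$.

Take $w\in W$ maximized at $y$. Then $w(p_t)\le o(t)$, and (2) gives $\pi(y_t-y)=o(t)$. Lemma 3 now provides $y'_t$ in the section with $\rho(y'_t-y_t)=o(t)$. Hence
$$0\ge v(y'_t-y)\ge tv(x)+o(t).$$
So $v(x)\le0$ for all $x\in H'$, that is, $v$ vanishes on $H'$. Since $P\cap H'\ne\{0\}$, this also shows that $G'$ is disjoint from $\operatorname{Pos}(K')$. ∎

**5.3 Proof of Theorem 3.** If (G) fails, there is a stage with $H_0=Y$. Iterating Lemma 4 gives subspaces $H_k\subset Z_k\subset H_{k-1}$ and non-zero closed faces $P_k=P\cap H_k=P\cap Z_k$. Every stage after the first is degenerate. By Lemma 4(a) and the bipolar theorem,
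$$H_{k-1}\subset\overline{Z_k-P}\qquad(k\ge2).\tag{4}$$

Suppose first that $Z_k=H_k$ for all large $k$. By Lemma 4(b), $P_k$ then spans $H_k$ for large $k$, and has codimension one in $P_{k-1}$. By Lemma 4(a), these faces are annihilated by the same members of $P^*$. This contradicts (C).

So $Z_k\ne H_k$ for infinitely many $k$. Fix $d\in P_1\setminus\{0\}$. We shall choose decompositions $Z_k=X_k\oplus H_k$ for $k\ge2$, and put $L_1=\{0\}$ and $L_k=L_{k-1}+X_k$. Whatever the choices, (4) gives by induction
$$d\in\overline{L_{k-1}+Z_k-P}=\overline{L_k+H_k-P}.$$

When $Z_k\ne H_k$, the set $Z_k\setminus H_k$ is dense in $Z_k$. It therefore contains a point $z$ with
$$\operatorname{dist}(d,\,L_{k-1}+z-P)<1/k,$$
and we choose $X_k$ to contain $z$. The subspace $L=\bigcup_kL_k$ then satisfies $d\in\overline{L-P}$.

But $L$ is free. If $x=x_k+\dots+x_n\in P$ with $x_j\in X_j$, then $x\in P\cap Z_k\subset H_k$. This forces $x_k=0$, and the remaining terms vanish in turn. We have contradicted (S′). ∎

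## 6. Normal cones: polyhedral versus non-polyhedral spaces

**6.1 Lemma 5.** *Suppose that the pointed cone $P$ is given by $P=\{y:\ell_n(y)\ge0\text{ for all }n\}$, where $(\ell_n)$ is a bounded sequence of functionals and $\liminf_n\ell_n(d)>0$ for every $d\in P\setminus\{0\}$. Then (G) holds.*

*Proof.* For $d\in P\setminus\{0\}$ the set $A(d)=\{n:\ell_n(d)=0\}$ is finite, and the other $\ell_n(d)$ are bounded away from zero. Hence
$$\ell_n(x)\ge0\text{ for all }n\in A(d)\quad\Longrightarrow\quad d+\varepsilon x\in P\text{ for small }\varepsilon>0.\tag{5}$$
We verify the hypotheses of Theorem 3.

(C) In a non-zero face $Q$ choose $d\ne0$ with $A(d)$ minimal. Since $A(d+d')=A(d)\cap A(d')$, the functional $\sum_{n\in A(d)}\ell_n$ vanishes on $Q$. If it vanishes at $p\in P$, then $d-\varepsilon p\in P$ by (5), so $p\in Q$. Thus $Q$ is exposed.

(R) Let $w\in[Q]^*$ be non-negative on $Q$ and vanish at some $d\in Q\setminus\{0\}$. By (5) and the finite Minkowski–Farkas lemma, $w$ is a non-negative combination of the restrictions of the $\ell_n$, $n\in A(d)$. If $w$ spans an extreme ray, it is a multiple of one of them.

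(S′) Suppose that $L$ is free and that $\overline{L-P}\cap P$ contains some $d\ne0$. Choose such a $d$ with $A=A(d)$ minimal, and put $\Psi=(\ell_n)_{n\in A}$. Then $\Psi(L)$ meets the orthant $\mathbb R^A_+$ only at $0$. Otherwise, replacing $d$ by $d+\varepsilon x$ for a suitable $x\in L$ would reduce $A$.

Take $x_k=d+p_k+r_k\in L$ with $p_k\in P$ and $r_k\to0$. The distance from $\Psi x_k$ to the orthant tends to zero, so $\Psi x_k\to0$. Choose $z_k\in L$ with $\Psi z_k=\Psi x_k$ and $z_k\to0$.

For large $k$, every $\ell_n$ is non-negative at $x_k-z_k$. Since $L$ is free, $x_k=z_k$. Then $p_k\to-d$, contrary to pointedness. ∎

**6.2 Proof of Theorem 1.** (a) Write $Y=\mathbb R\oplus X$. By Fonf's theorem, $X$ has an equivalent norm $\|x\|=\max_nf_n(x)$. Following the usual device of polyhedral renorming, put
$$\ell_n(t,x)=t-(1+1/n)f_n(x),\qquad P=\{y:\ell_n(y)\ge0\text{ for all }n\}.$$
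The point $(1,0)$ is interior to $P$. Because the maximum defining the norm is attained, every non-zero $(t,x)\in P$ has $t>\|x\|$. So $P$ is pointed and normal, and at such points
$$\liminf_n\ell_n(t,x)\ge t-\|x\|>0.$$
Lemma 5 applies.

(b) Let $P$ be normal and satisfy (S) and (R). By Theorem 2, it suffices to show that $Y$ is then isomorphic to a polyhedral space.

By Lemma 2, $[P]$ is closed and of finite codimension, and $P$ has an interior point $e$ in it. Define $B\subset[P]^*$ as in 4.2, and put $|y|_e=\max_{w\in B}|w(y)|$. Since $-|y|_e\,e\leqq y\leqq|y|_e\,e$, normality makes this an equivalent norm on $[P]$.

Let $y\in[P]\setminus\mathbb Re$. The maximum $\mu$ of $w(y)$ over $B$ is attained at an extreme point of $B$. This extreme point vanishes at $\mu e-y\in P\setminus\{0\}$, so it belongs to the countable set given by (R). The same holds for the minimum. That countable set, together with its negatives, is therefore a boundary for $|\cdot|_e$.

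Adding a finite-dimensional complement with the maximum norm gives an equivalent norm on $Y$ with a countable boundary. Fonf's theorem completes the proof. ∎

**6.3** Three examples show the roles of the cone and of normality.

The cone $\{(t,x):t\ge\sup_n|x_n|\}$ has property (G) in $\mathbb R\oplus c_0$, by Lemma 5. The same formula in the isomorphic space $\mathbb R\oplus c$ gives a cone without (G). There the kernel of $t-\sum_{n\ge1}2^{-n}x_n$ meets the cone in a single ray, so (S) fails by Lemma 2.

The positive cone of an infinite-dimensional separable Banach lattice never has (G), even in $c_0$. Take disjoint positive unit vectors $u_0,u_1,\dots$. The vectors $u_0+(u_{2k-1}-u_{2k})/k$ span a free subspace and converge to $u_0$, so (S′) fails.

Normality cannot be omitted from Theorem 1(b). In any separable $Y=\mathbb R\oplus X$, choose functionals $f_n$ that separate the points of $X$ and satisfy $\|f_n\|\to0$. The cone $\{(t,x):t\ge|f_n(x)|\text{ for all }n\}$ is closed and pointed and has interior. It has (G) by Lemma 5.
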